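# The Metric Hypergraph Assignment Problem: A Constant Factor for Fixed Part Size and a Fixed Number of Block Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypergraph assignment problem (HAP) models the splitting and joining of trains. In general it admits no approximation guarantee, because feasibility alone is NP-hard. We consider the case in which any two blocks of vehicles of equal type on opposite sides form a hyperarc, at the cost of a metric distance plus arbitrary nonnegative shunting costs. For every fixed maximum part size $d$ and every fixed number $b$ of block types we give a polynomial time constant factor approximation algorithm. The guarantee holds relative to the configuration LP of Borndörfer and Heismann with one family of cut inequalities added. Without these inequalities the integrality gap is unbounded. Unless P = NP, the factor must grow at least like $\log b$, already for $d=2$. The proof rests on a theorem about partitioning colored points of a metric space. This theorem also gives a constant factor for $k$-median under any fixed rational bounds on the color proportions of the clusters.

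## 1 Typed Hypergraph Terminology

We start from the setting of Borndörfer and Heismann [BH15]. Throughout, $\mathbb N$ contains $0$, and a metric may put distinct points at distance zero.

**Definition 1.1.** A *partitioned hypergraph* $D=(V,W,A)$ has two disjoint vertex sets $V,W$ of equal size, each divided into *parts*. Every *hyperarc* $a\in A$ is the union of a nonempty subset of a part of $V$ and an equally large subset of a part of $W$. We write $\mathcal P$ for the set of all parts and $\delta(P)$ for the set of hyperarcs meeting the part $P$. A *hyperassignment* is a set of hyperarcs that partitions $V\cup W$.

**Definition 1.2.** $D$ is *typed* with $b$ types if it arises as follows. Some nonempty subsets of each part are declared to be *blocks*. Every block has a *type* in $\{1,\dots,b\}$, and blocks of equal type have equal size. The hyperarcs are all unions $S\cup S'$ of a block $S\subseteq V$ and a block $S'\subseteq W$ of equal type.

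In rotation planning, the parts of $V$ and $W$ are the arriving and the departing trains, and the vertices are vehicles. A block is a set of vehicles that may move as a unit. Its type can record their fleets, order and orientation. Which blocks exist may differ from train to train.

**Definition 1.3.** A cost function $c$ on a typed hypergraph is *metric* if there are a metric $\operatorname{dist}$ on $\mathcal P$ and *shunting costs* $s(S)\ge 0$ for the blocks such that
$$c(S\cup S')=s(S)+\operatorname{dist}(P,P')+s(S')$$
for every hyperarc $S\cup S'$ with $S\subseteq P$ and $S'\subseteq P'$.

**Problem 1.4** (Metric Hypergraph Assignment Problem, $\mathrm{MHAP}(d,b)$).

**Input:** A typed hypergraph with parts of size at most $d$ and with $b$ types, together with rational $\operatorname{dist}$ and $s$.

**Output:** A hyperassignment of minimum total cost, or the answer that none exists.

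Our main result, Theorem 3.5, is a constant factor approximation for $\mathrm{MHAP}(d,b)$ for all fixed $d$ and $b$. The metric, the shunting costs and the block systems are arbitrary. The constant is large, and we do not optimize it. Distances are symmetric, so the model covers deadhead and shunting costs but not time windows.

For the general HAP, [BH15] proves NP-hardness at part size 2. It also gives an extended formulation that implies all clique inequalities, without a bound on its integrality gap. For fixed $d$ and $b$, a random tree embedding [FRT04] followed by dynamic programming gives the ratio $O(\log|\mathcal P|)$ for Problem 1.4. We know of no better earlier bound in this generality.

Constant factors are known for particular rules of forming groups in a metric space. Examples are multi-index assignment [CS92, BCS94], the partitioning and point-to-point connection problems of Goemans and Williamson [GW95], and two-color fairlets [CKLV17]. Amir, Angel and Holroyd [AAH16] allow an arbitrary list of group types, as we do in Section 2. They study existence and tail bounds for Poisson point processes. For $k$-median with bounds on the color proportions, there are constant factor algorithms that violate the bounds additively [BCFN19, BGK+19]. Without violation, the ratio $O(\log k)$ is known for a fixed number of colors [DMV22]. Corollary 2.9 gives a constant ratio without violation if the bounds are fixed as well.

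The main new step is Lemma 2.5. It bounds a transportation LP with several coupled commodities by a constant number of single commodity flow problems. These have integral optima, and their supports divide the instance into pieces that can be rounded separately. What remains are divisibility obstructions, which we remove with the algorithm of [GW95] in a constant number of phases.

**Definition 1.5.** A *splitting* of a part $P$ is a partition of $P$ into blocks. Its cost is the sum of their shunting costs. Its *signature* is the vector in $\mathbb Z^b$ that counts its blocks by type, with positive sign if $P\subseteq V$ and with negative sign if $P\subseteq W$.

Given one splitting for each part in some set of parts, their blocks can be paired into hyperarcs if and only if the signatures sum to zero.

## 2 Complexity and a Grouping Theorem

We first show that the approximation factor has to depend on $b$.

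**Theorem 2.1.** *There is an $\varepsilon>0$ such that, for every sufficiently large fixed $b$, it is NP-hard to approximate $\mathrm{MHAP}(2,b)$ within the factor $\varepsilon\log b$, even without shunting costs.*

*Proof.* We adapt the reduction from 3-dimensional matching in [BH15]. By [Pet94] there are constants $\Delta\ge3$ and $\eta>0$ for which the following problem is NP-hard. We are given triples $T\subseteq E_1\times E_2\times E_3$, where $|E_i|=n$ and every element $e$ lies in $\deg(e)\le\Delta$ triples. We must distinguish the case of a perfect matching from the case that every matching has at most $(1-\eta)n$ triples. We may assume $\deg(e)\geq1$ for all $e$.

Fix $r\ge2$. Label the elements such that different sets $E_i$ use different labels, and such that two elements within distance $r$ in the incidence graph get different labels. A greedy labeling needs at most $3\Delta^{r+1}$ labels. These are the types.

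- For each triple $(e_1,e_2,e_3)$, the set $V$ has a part $\{v_1,v_2\}$. Its blocks $\{v_1\}$, $\{v_2\}$, $\{v_1,v_2\}$ carry the labels of $e_1$, $e_2$, $e_3$.
- For each $e\in E_1\cup E_2$, the set $W$ has one part of size 1. For each $e\in E_3$ it has $\deg(e)-1$ parts of size 2. Each of these parts is its own only block and carries the label of $e$.

Then $|V|=|W|=2|T|$. Place every part at its node of the incidence graph, and let $\operatorname{dist}$ be the graph distance truncated at $r$. A hyperarc either joins a triple to one of its own elements and has length 1, or it is *long* and has length $r$.

Given a perfect matching, split exactly its triples into singletons. This yields a hyperassignment without long hyperarcs, of cost at most $2\Delta n$.

Conversely, every hyperassignment splits exactly $n$ triples, because it covers the parts of $E_1$. Discard the split triples that use a long hyperarc. The others are disjoint on $E_1\cup E_2$. If $e\in E_3$ lies in $k\ge2$ split triples, then at least $k-1$ of its parts are covered by long hyperarcs, and we keep at most one of these $k$ triples. A matching remains, and at most one triple was discarded per long hyperarc. In the negative case every hyperassignment therefore costs at least $\eta nr$. The gap is $\eta r/(2\Delta)$, and $b$ types allow $r=\Omega(\log b)$. $\square$

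The same construction shows why both assumptions of the model are needed. If every element has its own type, feasibility is NP-hard. If we use three types and drop the triangle inequality, we can charge 0 for incident pairs and 1 otherwise. Then it is NP-hard to decide whether the optimum is zero.

We now turn to a problem on colored points, to which Problem 1.4 will be reduced in Section 3. Fix a finite nonempty set $G\subseteq\mathbb N^m\setminus\{0\}$. Let $M$ be the set of its nonnegative integer combinations and $K$ the set of its nonnegative real combinations. Put
$$K^*=\{h\in\mathbb R^m:\langle h,g\rangle\ge0\ \ \forall g\in G\},\qquad \Gamma=\sum_{g\in G}\|g\|_1 .$$
For the rest of this section, all hidden constants depend on $G$ only.

**Definition 2.2.** A *colored space* is a finite metric space $X$ with a map $\chi:X\to\{1,\dots,m\}$. For $U\subseteq X$, the vector $n(U)\in\mathbb N^m$ counts the points of $U$ by color. We call $U$ *valid* if $n(U)\in M$. The *cost* of a partition of $X$ is the sum of the diameters of its sets. A *grouping* is a partition into sets $U$ with $n(U)\in G$.

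Disjoint unions of valid sets are valid, and a grouping exists if and only if $X$ is valid. We regard $X$ as a complete graph and write $\partial U$ for the set of edges with exactly one end in $U$. We will use the standard fact that the points of a connected subgraph of length $w$ can be ordered along a path of length at most $2w$.

**Definition 2.3.** Let $X$ be valid and $h\in K^*$. An *$h$-flow* is a function $f:X\times X\to\mathbb R_{\ge0}$ with
$$\sum_{q\in X}(f_{pq}-f_{qp})\le h_{\chi(p)}\qquad\forall p\in X .$$
Let $\operatorname{flow}_h(X)$ be the minimum of $\sum_{p,q}\operatorname{dist}(p,q)f_{pq}$ over all $h$-flows. Further, let
$$\operatorname{cut}(X)=\min\Big\{\sum_e \operatorname{dist}(e)z_e:\ z\ge0,\ z(\partial U)\ge1\text{ for all invalid }U\subseteq X\Big\}.$$

An $h$-flow exists because $\langle h,n(X)\rangle\ge0$. Sending a negative amount along an edge will mean sending the opposite amount backwards. Finitely many vectors $h$ suffice for our purposes, and the next lemma selects them.

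**Lemma 2.4.** *There are a finite set $H\subseteq K^*\cap\mathbb Z^m$, a constant $L$ and functions $\lambda_h:K^*\to\mathbb R_{\ge0}$, $h\in H$, such that for all $\varphi,\varphi'\in K^*$*
$$\varphi=\sum_{h\in H}\lambda_h(\varphi)\,h\qquad\text{and}\qquad|\lambda_h(\varphi)-\lambda_h(\varphi')|\le L\|\varphi-\varphi'\|_\infty .$$

*Proof.* The coordinate hyperplanes cut the rational polyhedral cone $K^*$ into pointed cones. Refine this subdivision to a simplicial fan with rational rays, and let $H$ contain one nonzero integer vector from each ray. Every $\varphi\in K^*$ is a unique nonnegative combination of the generators of the smallest cone of the fan containing it. Let $\lambda_h(\varphi)$ be its coefficients, extended by zero. Each $\lambda_h$ is linear on each of the finitely many closed cones. A segment in the convex set $K^*$ is divided into finitely many pieces that lie in single cones. Hence $\lambda_h$ is Lipschitz continuous. $\square$

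We fix such an $H$ and put $\operatorname{flow}(X)=\sum_{h\in H}\operatorname{flow}_h(X)$. We also put
$$\Theta=\{\theta\in K\cap\mathbb N^m:0<\|\theta\|_1\le\Gamma\}.$$
A set $U$ with $n(U)\in\Theta$ is an *atom*, and $n(U)$ is its *shape*. Atoms need not be valid.

**Lemma 2.5.** *A valid colored space $X$ can be partitioned into atoms at cost $O(\operatorname{flow}(X))$ in polynomial time.*

*Proof.* For every $h\in H$ compute an optimal $h$-flow $f^h$. This is a minimum cost flow problem with integer supplies, so we can take $f^h$ integral. The edges that carry flow for some $h$ then have total length at most $\operatorname{flow}(X)$.

Let $Y$ be a connected component of the graph formed by these edges, possibly a single point. Let $\phi_Y$ be the total cost of the flows $f^h$ inside $Y$. It suffices to partition $Y$ into atoms at cost $O(\phi_Y)$. Consider the following linear program, which sends the points to sites $q\in Y$ and forms fractional groups there.
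$$
\begin{aligned}
\text{minimize}\quad&\sum_{p,q\in Y}\operatorname{dist}(p,q)\,\xi_{pq}&&&&\text{(GROUP)}\\
\text{subject to}\quad&\sum_{q\in Y}\xi_{pq}=1&&\forall p\in Y&&\text{(i)}\\
&\sum_{p\in Y:\chi(p)=i}\xi_{pq}-\sum_{g\in G}g_i\,\zeta_{qg}=0&&\forall q\in Y,\ 1\le i\le m&&\text{(ii)}\\
&\xi,\zeta\ge0&&&&\text{(iii)}
\end{aligned}
$$
No flow enters or leaves $Y$. Summing the flow constraints over $Y$ therefore gives $\langle h,n(Y)\rangle\ge0$ for all $h\in H$. Since $H$ generates $K^*$, we get $n(Y)\in K$. Thus (GROUP) is feasible: send all points to one site.

We claim that its optimum is at most $L\phi_Y$. A feasible dual solution consists of numbers $u_p$ and vectors $\psi(q)\in K^*$ with
$$u_p+\psi_{\chi(p)}(q)\le\operatorname{dist}(p,q)\qquad\forall p,q\in Y,$$
and its value is $\sum_pu_p$. Define
$$\varphi_i(p)=\max_{q\in Y}\big(\psi_i(q)-\operatorname{dist}(p,q)\big).$$
Every $\varphi_i$ is 1-Lipschitz on $Y$, and $u_p\le-\varphi_{\chi(p)}(p)$. Moreover $\varphi(p)\ge\psi(p)$ and all vectors of $G$ are nonnegative, so $\varphi(p)\in K^*$. By Lemma 2.4, the functions $\mu_h(p)=\lambda_h(\varphi(p))$ are nonnegative and $L$-Lipschitz, and
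$$
\begin{aligned}
\sum_{p\in Y}u_p&\le-\sum_{h\in H}\sum_{p\in Y}\mu_h(p)\,h_{\chi(p)}
\le\sum_{h\in H}\sum_{p\in Y}\mu_h(p)\sum_{q\in Y}\big(f^h_{qp}-f^h_{pq}\big)\\
&=\sum_{h\in H}\sum_{p,q\in Y}f^h_{pq}\big(\mu_h(q)-\mu_h(p)\big)\le L\phi_Y .
\end{aligned}
$$
The claim follows by LP duality.

Next we round an optimal solution of (GROUP). Order $Y$ along a path $q_1,\dots,q_t$ of length at most $2\phi_Y$. Put $Z_{kg}=\sum_{l\le k}\zeta_{q_lg}$ and $Z_{0g}=0$. At $q_k$ we request $\lfloor Z_{kg}\rfloor-\lfloor Z_{k-1,g}\rfloor$ atoms of shape $g$ for each $g\in G$. The remainder
$$n(Y)-\sum_{g\in G}\lfloor Z_{tg}\rfloor g=\sum_{g\in G}\big(Z_{tg}-\lfloor Z_{tg}\rfloor\big)g$$
is zero or lies in $\Theta$. In the latter case we request one more atom of this shape at $q_t$.

Start with the transport $\xi$. For every $k<t$, move the additional color vector $\sum_g(Z_{kg}-\lfloor Z_{kg}\rfloor)g$ from $q_k$ to $q_{k+1}$. Each of these vectors has total mass at most $\Gamma$. Afterwards every site holds exactly the colors it requests. By the triangle inequality, the transportation problem from the points to the requests has a solution of cost at most $(L+2\Gamma)\phi_Y$. Its supplies and demands are integers, so we can compute an integral solution of at most this cost. Divide the points sent to each site into the requested atoms. The diameter of an atom is at most the sum of the distances of its points to its site. $\square$

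It remains to combine atoms into valid sets. For a union $U$ of atoms, let $\nu(U)\in\mathbb N^\Theta$ count its atoms by shape. Then $U$ is valid if and only if $\nu(U)$ lies in
$$N=\Big\{\nu\in\mathbb N^\Theta:\sum_{\theta\in\Theta}\nu_\theta\,\theta\in M\Big\}.$$
This set is closed under addition. We write $e_\theta$ for the unit vectors.

**Lemma 2.6.** *There are integers $R\ge Q\ge1$ with the following properties.*

1. *$Qe_\theta\in N$ for all $\theta\in\Theta$.*
2. *If $\nu\in N$ and $\nu_\theta\ge R$, then $\nu-Qe_\theta\in N$.*
3. *Let $\nu\in\mathbb N^\Theta$ and $\mu\in N$, with $\nu_\theta\ge R$ whenever $\mu_\theta>0$. If $\nu+\mu\in N$, then $\nu\in N$.*

*Proof.* Every $\theta\in\Theta$ is a nonnegative rational combination of $G$. A common denominator $Q$ of all coefficients gives the first property.

For every residue class of $\mathbb Z^\Theta$ modulo $Q$, the vectors of $N$ in this class have finitely many componentwise minimal elements, by Dickson's lemma. Choose $R$ such that all coordinates of all these minimal elements are at most $R-Q$. Let $\nu\in N$ with $\nu_\theta\ge R$, and let $\nu'\le\nu$ be minimal in the class of $\nu$. Then $\nu-Qe_\theta-\nu'\in Q\mathbb N^\Theta\subseteq N$. This gives the second property.

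For the third, note that $\nu+Q\mu=(\nu+\mu)+(Q-1)\mu\in N$. Now remove $Q\mu$ by applying the second property repeatedly. $\square$

We use the following case of the theorem of Goemans and Williamson on proper functions [GW95]. Let the nodes of a connected graph with nonnegative edge lengths carry labels from a fixed finite abelian group, with total sum zero. Then one can find, in polynomial time, a spanning forest in which every component has label sum zero. Its length is at most twice that of any fractional edge vector $z\ge0$ that satisfies $z(\partial S)\ge1$ for all node sets $S$ with nonzero label sum.

Given a partition into atoms and an edge set $F$, the *clusters* are the sets obtained by merging atoms that are joined by edges of $F$.

**Lemma 2.7.** *Let the valid colored space $X$ be partitioned into atoms. An edge set $F$ of length $O(\operatorname{cut}(X))$ all of whose clusters are valid can be found in polynomial time.*

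*Proof.* The *profile* of a cluster $U$ is the vector $(\min\{\nu_\theta(U),R\})_{\theta\in\Theta}$. Order the set $\{0,\dots,R\}^\Theta$ of profiles by nondecreasing coordinate sum. We start with $F=\emptyset$ and run one phase for each profile $\kappa$, in this order. The invariant is that, before phase $\kappa$, every invalid cluster has profile $\kappa$ or a later one.

In phase $\kappa$, call the invalid clusters of profile $\kappa$ *terminals*. If there are none, we skip the phase. Let $\Phi=\{\theta:\kappa_\theta=R\}$. Call a cluster *marked* if it contains an atom whose shape is not in $\Phi$. We will add edges of total length at most $2\operatorname{cut}(X)$ such that

> $(\ast)$ every terminal ends up in a valid cluster or is merged with a marked cluster other than itself.

In the second case the profile grows strictly in a coordinate outside $\Phi$. Every new invalid cluster contains an old invalid cluster, and merging never decreases a profile. Hence $(\ast)$ maintains the invariant, and after the last phase all clusters are valid. The total length is at most $2(R+1)^{|\Theta|}\operatorname{cut}(X)$.

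To achieve $(\ast)$, contract every cluster to a node. For the analysis, let $z$ attain $\operatorname{cut}(X)$.

*Case 1: $\kappa_\theta>0$ for some $\theta\notin\Phi$.* The terminals are marked. The profile of an unmarked cluster is at most $\kappa$ and differs from $\kappa$, so all unmarked clusters are valid. By Lemma 2.6(3), the union of a terminal $U$ with any set of unmarked clusters is invalid. Since $X$ is valid, there is a marked cluster other than $U$. Add a shortest path from $U$ to a nearest such cluster, and let $r_U$ be its length. Doing this for all terminals gives $(\ast)$.

For $0\le t<r_U/2$, the union $U_t$ of the clusters within path distance $t$ of $U$ is invalid. Thus $z(\partial U_t)\ge1$. View the edges of the contracted graph as segments. The open balls of radius $r_U/2$ around the terminals are disjoint, because two terminals $U,U'$ have distance at least $\max\{r_U,r_{U'}\}$. For an edge $e$, the set of $t<r_U/2$ with $e\in\partial U_t$ has measure at most the length of the portion of $e$ in the ball of $U$. Therefore
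$$\sum_U\frac{r_U}2\le\sum_U\int_0^{r_U/2}z(\partial U_t)\,dt\le\sum_e\operatorname{dist}(e)z_e=\operatorname{cut}(X).$$

*Case 2: $\kappa_\theta=0$ for all $\theta\notin\Phi$.* The terminals are unmarked. Let $N_\Phi$ be the set of vectors in $N$ with support in $\Phi$. The differences $N_\Phi-N_\Phi$ form a subgroup of $\mathbb Z^\Phi$ that contains $Q\mathbb Z^\Phi$. Label every unmarked cluster $U$ with the class of $\nu(U)$ in the finite quotient group. A valid union of unmarked clusters has label sum zero.

If there are marked clusters, contract them to one root, and label it such that the total sum is zero. If there are none, the total sum is zero because $X$ is valid. For a node set with nonzero label sum, this set or its complement avoids the root and is an invalid union of unmarked clusters. Hence $z$ satisfies the constraints in the theorem of Goemans and Williamson. We add the forest provided by that theorem, which has length at most $2\operatorname{cut}(X)$.

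A terminal in the component of the root is merged with a marked cluster. Any other terminal lies in a union $U'$ of unmarked clusters with label sum zero. This means that $\nu(U')+\mu\in N_\Phi$ for some $\mu\in N_\Phi$. Since $U'$ contains a terminal, $\nu_\theta(U')\ge R$ for all $\theta\in\Phi$. By Lemma 2.6(3), $U'$ is valid. This proves $(\ast)$. $\square$

**Theorem 2.8.** *Fix $G$. For a valid colored space $X$, a grouping of cost $O(\operatorname{flow}(X)+\operatorname{cut}(X))$ can be computed in polynomial time. Every grouping has cost $\Omega(\operatorname{flow}(X)+\operatorname{cut}(X))$. In particular, the minimum cost of a grouping can be approximated within a constant factor.*

*Proof.* Compute atoms by Lemma 2.5 and an edge set $F$ by Lemma 2.7. Add to $F$ a star inside every atom. The resulting graph has length $w=O(\operatorname{flow}(X)+\operatorname{cut}(X))$, and its components are the clusters. Order each cluster along a path, with total length at most $2w$. Choose a representative point in each atom, and order the atoms of a cluster by their representatives.

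For each cluster and each shape $\theta$, proceed as follows. While at least $R$ atoms of shape $\theta$ remain, remove the first $Q$ of them and unite them to a set. These sets are valid by Lemma 2.6(1). The union of the atoms remaining in the cluster is valid by Lemma 2.6(2). All these valid sets have at most $\Gamma R|\Theta|$ points.

The diameter of such a set is at most the length of the subpath spanned by its representatives plus the sum of the diameters of its atoms. Each path edge lies in at most $|\Theta|+1$ of these subpaths. So the diameters sum to $O(w)$. Finally, divide each set into groups. This multiplies the cost by at most $\Gamma R|\Theta|$.

For the lower bound, take any grouping and a star in each group. The stars have total length at most $\Gamma$ times the cost. An invalid set is not a union of groups, so a star edge leaves it. This bounds $\operatorname{cut}(X)$. For $h\in H$, send $h_{\chi(p)}$ units from each point $p$ to the center of its star. This is an $h$-flow, because $\langle h,g\rangle\ge0$ for all $g\in G$. It bounds $\operatorname{flow}_h(X)$. $\square$

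The two-step scheme of [CKLV17] turns this into a result on clustering.

**Corollary 2.9.** *Fix $G$. Given a valid colored space and $k\ge1$, consider the problem of assigning the points to at most $k$ centers in $X$, at minimum total distance, such that each center receives a valid set. This problem has a polynomial time constant factor approximation. This covers, in particular, any fixed rational lower and upper bounds on the proportion of each of $m$ colors in every cluster.*

*Proof.* Divide the clusters of an optimal solution into groups. The diameter of a group is at most the total distance of its points to their center. So Theorem 2.8 yields a grouping of cost $O(\mathrm{OPT})$. Choose centers with a constant factor algorithm for unconstrained $k$-median [CGTS02]. Pick one point in each group, and assign the whole group to the center nearest to this point. Every center receives a valid set. The cost is at most $\Gamma$ times the sum of the grouping cost and the unconstrained cost.

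Rational bounds on proportions describe the integer points of a rational polyhedral cone in $\mathbb R^m_{\ge0}$. By Gordan's lemma these are generated by a finite set $G$. $\square$

## 3 Cut Inequalities and an Approximation Algorithm

A *configuration* of a part $P$ is a set of pairwise disjoint hyperarcs from $\delta(P)$ that covers $P$. Let $\mathcal C_P$ be the set of these configurations. Each $C\in\mathcal C_P$ induces a splitting of $P$, whose signature we denote by $\sigma_P(C)$. The LP relaxation of the extended formulation in [BH15] reads as follows.
$$
\begin{aligned}
\text{minimize}\quad&\sum_{a\in A}c(a)\,x_a&&&&\text{(HAP\_conf)}\\
\text{subject to}\quad&\sum_{C\in\mathcal C_P:\,a\in C}y_{P,C}=x_a&&\forall P\in\mathcal P,\ a\in\delta(P)&&\text{(i)}\\
&\sum_{a\in A:\,v\in a}x_a=1&&\forall v\in V\cup W&&\text{(ii)}\\
&x,y\ge0&&&&\text{(iii)}
\end{aligned}
$$
Summing (i) over the hyperarcs that contain a fixed vertex of $P$ gives $\sum_{C\in\mathcal C_P}y_{P,C}=1$.

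**Example 3.1.** The integrality gap of (HAP_conf) is unbounded for $\mathrm{MHAP}(4,2)$. Take two stations at distance 1 and no shunting costs. Each station has three parts of $V$ of the form $\{1,2,3,4\}$, with blocks $\{1,2\},\{3,4\}$ of type 1 and blocks $\{1,3\},\{2,4\}$ of type 2. For each type, it also has three parts of $W$ that consist of a single block of this type.

A hyperassignment exists: use type 1 in exactly three of the six parts of $V$. Every hyperassignment has positive cost, because a station supplies an even number of blocks of type 1 and needs three. The LP optimum, however, is zero. Let each part of $V$ choose a type uniformly, and then an ordered pair of distinct parts of that type at its own station. This gives $x_a=1/6$ on all hyperarcs inside a station, and each part of $W$ meets six of them.

**Definition 3.2.** Let $\mathcal U\subseteq\mathcal P$, and let $B_P$ be a set of signatures for each $P\in\mathcal U$. Suppose that no choice of one vector from each $B_P$ sums to zero. Let $A(\mathcal U)$ be the set of hyperarcs that join a part in $\mathcal U$ to a part outside $\mathcal U$. The associated *cut inequality* is
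$$\sum_{a\in A(\mathcal U)}x_a+\sum_{P\in\mathcal U}\ \sum_{C\in\mathcal C_P:\,\sigma_P(C)\notin B_P}y_{P,C}\ \ge\ 1 .$$
We write (HAP_cut) for (HAP_conf) together with all cut inequalities.

Every hyperassignment satisfies these inequalities. Indeed, if it avoids $A(\mathcal U)$, then its signatures on $\mathcal U$ sum to zero, so one of them lies outside its set $B_P$.

We now translate an instance of $\mathrm{MHAP}(d,b)$ into a colored space. From here on, hidden constants depend only on $d$ and $b$. We assume that every part has a splitting, since otherwise there is no hyperassignment.

For a part $P$, list its distinct signatures as $\Lambda_P=(\Lambda_P^1,\dots,\Lambda_P^{\ell})$. Order them such that the costs $s_P^j$ of the cheapest splittings with these signatures satisfy $s_P^1\le\dots\le s_P^\ell$. Signatures lie in $\{-d,\dots,d\}^b$, so only a constant number of lists $\Lambda$ is possible. The colors are the pairs $(\Lambda,j)$ of such a list and a position in it.

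The space $X$ has a point $t_P^j$ of color $(\Lambda_P,j)$ for each part $P$ and each position $j$ in its list. We call $P$ its *owner*. With $r_P^1=0$ and $r_P^j=s_P^j$ for $j\ge2$, distinct points have distance
$$\operatorname{dist}(t_P^i,t_{P'}^j)=r_P^i+\operatorname{dist}(P,P')+r_{P'}^j .$$
So $t_P^1$ sits at the location of $P$, and the other points of $P$ hang on edges whose lengths are shunting costs.

A *bundle* with list $\Lambda$ and *level* $j$ is a set of $j$ points with colors $(\Lambda,1),\dots,(\Lambda,j)$. These points may have different owners. The signature of the bundle is $\Lambda^j$, and we denote its color vector by $u_{\Lambda,j}$. Let $M$ consist of all vectors
$$\sum_{\Lambda,j}k_{\Lambda,j}\,u_{\Lambda,j}+v\qquad\text{with}\qquad k_{\Lambda,j}\in\mathbb N,\quad\sum_{\Lambda,j}k_{\Lambda,j}\,\Lambda^j=0,$$
where $v$ is a nonnegative integer vector supported on the colors $(\Lambda,j)$ with $j\ge2$. By Gordan's lemma, $M$ is generated by a finite set $G$ that depends only on $d$ and $b$. Section 2 therefore applies. A set is valid if and only if it can be divided into bundles whose signatures sum to zero and spare points $t_P^j$ with $j\ge2$.

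**Lemma 3.3.** *Let $X$ be valid and let $(x,y)$ be feasible for (HAP_cut). Then $\operatorname{flow}(X)$, $\operatorname{cut}(X)$ and $\sum_Ps_P^1$ are all $O(c^\top x)$.*

*Proof.* Let $y_P^j$ be the sum of the $y_{P,C}$ with $\sigma_P(C)=\Lambda_P^j$, and put $\bar y_P^j=\sum_{i\ge j}y_P^i$. In particular, $\bar y_P^1=1$. Write $\operatorname{dist}(a)$ for the distance between the two parts joined by $a$. By (HAP_conf) (i),
$$\sum_{a\in A}\operatorname{dist}(a)\,x_a+\sum_{P,j}s_P^j\,y_P^j\le c^\top x .$$
This bounds $\sum_Ps_P^1$.

Define an edge vector $z$ on $X$. The edge $t_P^1t_{P'}^1$ receives the sum of the $x_a$ over the hyperarcs joining $P$ and $P'$. The edge $t_P^1t_P^j$ receives $\bar y_P^j$ for $j\ge2$. All other edges receive zero. We have $s_P^j\bar y_P^j\le\sum_is_P^iy_P^i$ for every $j$, and the lists have bounded length. Hence $z$ has length $O(c^\top x)$.

*The cut bound.* Let $U\subseteq X$ be invalid, and put $\mathcal U=\{P:t_P^1\in U\}$. For $P\in\mathcal U$, let $j_P$ be the largest $j$ with $t_P^1,\dots,t_P^j\in U$. Put $B_P=\{\Lambda_P^1,\dots,\Lambda_P^{j_P}\}$. A choice of vectors from the sets $B_P$ with sum zero would divide $U$ into bundles and spare points, and $U$ would be valid. So $\mathcal U$ and the sets $B_P$ define a cut inequality.

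The first sum in this inequality is the $z$-value of the edges $t_P^1t_{P'}^1$ in $\partial U$. The term of $P$ in the second sum is zero if $j_P$ is the last position of $\Lambda_P$. Otherwise it equals $\bar y_P^{j_P+1}$, the $z$-value of the edge $t_P^1t_P^{j_P+1}\in\partial U$. Thus $z(\partial U)\ge1$, and $\operatorname{cut}(X)=O(c^\top x)$.

*The flow bound.* Let $h\in H$. Spare points are valid on their own, so $h_{(\Lambda,j)}\ge0$ for $j\ge2$. Moreover, $\sum k_{\Lambda,j}\langle h,u_{\Lambda,j}\rangle\ge0$ for all integer vectors $k\geq 0$ with $\sum k_{\Lambda,j}\Lambda^j=0$. The same holds for real $k\geq0$, since these conditions define a rational cone. By Farkas' lemma there is a vector $\varphi\in\mathbb R^b$, independent of the instance, with
$$\langle\varphi,\Lambda^j\rangle\le\langle h,u_{\Lambda,j}\rangle\qquad\text{for all }\Lambda,j.\tag{1}$$

For $j\ge2$, send $\bar y_P^j\,h_{(\Lambda_P,j)}$ units from $t_P^j$ to $t_P^1$. This respects the constraint at $t_P^j$. For every hyperarc $a$ of type $\beta$ joining $P\subseteq V$ and $P'\subseteq W$, send $\varphi_\beta x_a$ units from $t_P^1$ to $t_{P'}^1$. By (HAP_conf) (i) and (1), the hyperarcs cause at $t_P^1$, for a part $P$ on either side, the net outflow
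$$\sum_jy_P^j\langle\varphi,\Lambda_P^j\rangle\le\sum_jy_P^j\langle h,u_{\Lambda_P,j}\rangle=h_{(\Lambda_P,1)}+\sum_{j\ge2}\bar y_P^j\,h_{(\Lambda_P,j)} .$$
The last sum is the amount that $t_P^1$ receives from the other points of $P$. So we have constructed an $h$-flow. On every edge $e$ it carries $O(z_e)$ units, and its cost is therefore $O(c^\top x)$. $\square$

A grouping may put points of one owner into several bundles, although a part can use only one splitting. The next lemma resolves these conflicts.

**Lemma 3.4.** *From a grouping of $X$ of cost $w$ one can compute, in polynomial time, a hyperassignment of cost at most $O(w)+\sum_Ps_P^1$.*

*Proof.* Divide each group into spare points and bundles whose signatures sum to zero. For a bundle $J$, let $w_J$ be the diameter of its group. Then $w^*=\sum_Jw_J\le\Gamma w$.

If $J$ has list $\Lambda$ and level at least $j$, let $\pi_j(J)$ be the owner of its point of color $(\Lambda,j)$. Every map $\pi_j$ is injective, and $\pi_1$ is a bijection from the bundles to the parts. For $j\ge2$, the definition of the distances gives
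$$\operatorname{dist}(\pi_1(J),\pi_j(J))+s^j_{\pi_j(J)}\le w_J .\tag{2}$$

We assign to each bundle $J$ a part $\rho(J)$ with the same list, such that $\rho$ is injective. Call $e(J)=\operatorname{dist}(\pi_1(J),\rho(J))$ the *displacement* of $J$. We proceed by decreasing level. Suppose that $\rho$ is defined on the bundles of level greater than $j$, with total displacement $E_{j+1}$.

For a bundle $J$ of level $j$, put $J_0=J$. As long as $\pi_j(J_k)=\rho(J')$ for some bundle $J'$ of level greater than $j$, continue with $J_{k+1}=J'$. The successor map is injective, and no bundle of level $j$ is a successor. The sequences are therefore finite and pairwise disjoint. All bundles in one sequence have the same list. If $J_l$ is the last of them, put $\rho(J)=\pi_j(J_l)$. These parts are distinct and have not been used before. By the triangle inequality,
$$e(J)\le\sum_{k=0}^{l}w_{J_k}+\sum_{k=1}^{l}e(J_k).$$
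Hence $E_j\le2E_{j+1}+w^*$. There are boundedly many levels, so the final total displacement is $O(w)$. There are as many bundles as parts, so $\rho$ is a bijection.

For every bundle $J$, give the part $\rho(J)$ its cheapest splitting with the signature of $J$. If $J$ has level $j\ge2$, this costs at most $w_{J_l}$ by (2). Each such level therefore contributes at most $w^*$. Level 1 contributes at most $\sum_Ps_P^1$.

The signatures of the bundles in one group sum to zero. So we can pair the blocks of the corresponding parts into hyperarcs, and we obtain a hyperassignment. A hyperarc between $\rho(J)$ and $\rho(J')$ has length at most $e(J)+w_J+e(J')$. Every part meets at most $d$ hyperarcs. The total length is therefore $O(w)$. $\square$

**Theorem 3.5.** *For all fixed $d$ and $b$ there are a constant $\alpha=\alpha(d,b)$ and a polynomial time algorithm with the following property. Given an instance of $\mathrm{MHAP}(d,b)$, it either reports correctly that no hyperassignment exists, or returns a hyperassignment of cost at most $\alpha$ times the optimum of (HAP_cut). In particular, it is an $\alpha$-approximation algorithm, and (HAP_cut) has integrality gap at most $\alpha$ on the feasible instances of $\mathrm{MHAP}(d,b)$.*

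*Proof.* Enumerate the splittings of all parts, and construct $X$. The number of colors is constant, so dynamic programming over the color vectors below $n(X)$ decides in polynomial time whether $X$ is valid.

Suppose that a hyperassignment exists, and that it induces the signature $\Lambda_P^{j_P}$ on the part $P$. Then the bundles $\{t_P^1,\dots,t_P^{j_P}\}$ show that $X$ is valid. So we may report infeasibility if $X$ is invalid.

If $X$ is valid, apply Theorem 2.8 and then Lemma 3.4. We obtain a hyperassignment of cost at most
$$O\big(\operatorname{flow}(X)+\operatorname{cut}(X)\big)+\sum_Ps_P^1 .$$
By Lemma 3.3 this is $O(c^\top x)$ for every feasible solution $(x,y)$ of (HAP_cut). Every hyperassignment gives such a solution, which proves the approximation guarantee. The program (HAP_cut) enters only the analysis and need not be solved. $\square$

If the distance is charged at a type dependent rate between 1 and a constant $\gamma$, the same algorithm has ratio $\gamma\alpha$. Determining the best possible factor, which lies between the lower bound of Theorem 2.1 and the constant $\alpha(d,b)$, remains open.
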